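# The Trade-off Between Reweightings and Linear Solves in Half-Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regularized least squares with $r$ convex potential terms. Additive half-quadratic minimization solves every linear system with one matrix, whereas the multiplicative form builds a new matrix at each step. We study how many solves are needed when the weights in this matrix may take only $F$ different profiles, scalar multiples being free. For the potential $|t|^\alpha$, $1<\alpha<2$, we reach an error of $\delta$ times the initial cost with $O(F(r\delta^{-1/F})^\theta)$ solves, where $\theta=(2-\alpha)/(2+\alpha)$. For each fixed $F$ and all small $\delta$, this order, capped at $r$, is optimal among deterministic methods that use the observation operator as a black box. One factorization and $O(r^\theta)$ solves per bit of accuracy also suffice. Earlier methods with this exponent change the matrix at every solve. For all convex potentials that are concave functions of $|t|^2$, total variation included, $O(r^{1/3}\delta^{-2/3}+r^{1/4}\delta^{-1})$ solves with a single matrix of the additive form suffice.

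**Key words.** half-quadratic regularization, iteration complexity, lower bounds, reweighted least squares, signal and image restoration

**AMS subject classifications.** 65K10, 65Y20, 90C25, 94A08

## 1. Introduction

An image or a signal $\hat x\in\mathbb R^p$ is often recovered from data $y$ by minimizing

$$
J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(G_ix). \tag{1.1}
$$

Here $G_i\in\mathbb R^{d\times p}$, with $d=1$ for differences between neighbors and $d=2$ for isotropic regularization of images. The matrix $G$ stacks the $G_i$, and $\ker A\cap\ker G=\{0\}$. The potential $\phi:\mathbb R^d\to\mathbb R_+$ is convex and coercive, with $\phi(0)=0$. Hence $J$ has a minimizer $\hat x$, and we write $\hat J=J(\hat x)$. Our assumptions are unchanged when $\phi$ is replaced by $\beta\phi$, so we take $\beta=1$.

Half-quadratic (HQ) methods reduce (1.1) to linear systems with matrices

$$
H(b)=2A^TA+\sum_{i=1}^r b_iG_i^TG_i\succ0,\qquad b\in(0,\infty)^r. \tag{1.2}
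$$

The multiplicative form [14] recomputes $b$ at each step. The additive form [15] keeps $b=c\mathbb 1$, so that its matrix can be factored once, or diagonalized by a fast transform.

Nikolova and Ng [25] bounded the local convergence factors of both forms; see also [3, 6]. In their experiments the multiplicative form took fewer steps, but the additive form took less time. This raises the question treated here: *how many solves does reweighting save, and how often must one reweight to save them?*

The published global bounds suggest that frequent reweighting is essential. The width-reduction technique of [10] gives about $r^{1/3}$ weighted solves, at fixed accuracy, for total variation denoising [9] and $\ell_1$ regression [13]. For $\phi(t)=|t|^\alpha$, put

$$
\gamma=\Big|\frac1\alpha-\frac12\Big|,\qquad \theta=\frac{\gamma}{1+\gamma}=
\begin{cases}(2-\alpha)/(2+\alpha),&1<\alpha<2,\\ (\alpha-2)/(3\alpha-2),&\alpha>2.\end{cases} \tag{1.3}
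$$

Up to logarithms, Adil, Kyng, Peng, and Sachdeva [1, 2] reach high accuracy with $r^\theta$ solves; see also [12]. Each solve has new weights. Their inverse maintenance amortizes these changes, but it works with a dense inverse. The homotopy method of Bubeck, Cohen, Lee, and Li [7] uses only logarithmically many matrices, but about $r^\gamma$ solves.

We show that the smaller exponent does not require frequent reweighting. A method *uses $F$ profiles* if all its solves involve matrices $H(cb)$, where $c>0$ is arbitrary and $b$ takes at most $F$ values. Given a starting point $x^0$ and a number $V\ge J(x^0)$, the task is to find $x$ such that

$$
J(x)-\hat J\le\delta V. \tag{1.4}
$$

Our results are the following.

- For $\phi(t)=|t|^\alpha$ with $\alpha>1$, $\alpha\ne2$, (1.4) is reached with $F$ profiles and $O(F(r\delta^{-1/F})^\theta)$ solves. It is also reached with $\lceil\log_2(1/\delta)\rceil$ matrices and $O(r^\theta\log(1/\delta))$ solves (Theorem 3.2, which covers a wider class of potentials).
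- For $1<\alpha<2$, $G=I$, fixed $F$, and $\delta\le16^{-F-1}$, the optimal worst-case number of solves for deterministic black-box methods has the exact order $\min\{r,(r\delta^{-1/F})^\theta\}$ (Corollary 4.2).
- For every potential listed in [25], and for total variation, $O(r^{1/3}\delta^{-2/3}+r^{1/4}\delta^{-1})$ solves with one matrix $H(c\mathbb 1)$ suffice. The constant does not depend on $A$, $G$, $y$, or $\phi$ (Theorem 2.3).

The closest work to the last result is that of Karmarkar, O'Carroll, and Sidford [18], who solve matrix games to accuracy $\epsilon$ with about $\epsilon^{-2/3}$ matrix-vector products; lower bounds are in [19]. For preconditioned $\ell_\infty$ regression this gives the count $r^{1/3}\delta^{-2/3}$ up to logarithms. Theorem 2.3 treats (1.1), has no logarithms, and needs only linear extra work per solve.

All our upper bounds come from one iteration. It is the Douglas–Rachford, or split Bregman, version of the additive form [16, 20], in which each weight may switch once to a second value. Changing the weights of a few troublesome terms is the idea behind width reduction [10]. Here the *total* number of changed weights has the same order as our bound on the number of steps. The changes can therefore be carried out by solves with the original matrix, and these solves are included in all our counts.

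**Organization of the paper.** Section 2 presents the iteration and analyzes it with one matrix. Section 3 allows occasional reweighting. Section 4 contains the lower bound and the cost of image deblurring. Section 5 concludes, and two auxiliary proofs are in the appendix.

**Notations.** The Euclidean norm is $|\cdot|$ on $\mathbb R^d$ and $\|\cdot\|$ elsewhere. The $\ell_\alpha$ norm is $\|\cdot\|_\alpha$, and $\#S$ is the cardinality of $S$. We put $f(x)=\|Ax-y\|^2$. The integer $d$ is fixed and arithmetic is exact. One evaluation of the proximal map of $\phi$, or of the inverse of a scalar function attached to $\phi$, counts as one operation.

## 2. Additive form with switches

### 2.1. Preliminary facts

A *run* has the following inputs: anchors $t_i^0,s_i^0\in\mathbb R^d$, first weights $h_i>0$, second weights $h_i'>0$, a threshold $\tau>0$, and an integer $N\ge1$. It starts from $b=h$, $w=0$, $S=\emptyset$, and repeats the following step.

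1. For each $i$, find the unique pair $(t_i,s_i)$ such that
$$
s_i\in\partial\phi(t_i),\qquad \sqrt{b_i}\,(t_i-t_i^0)+\frac{s_i-s_i^0}{\sqrt{b_i}}=w_i. \tag{2.1}
$$
This is one proximal evaluation.
2. Solve
$$
H(b)x=2A^Ty+\sum_iG_i^T(b_it_i-s_i). \tag{2.2}
$$
3. Put $e_i=\sqrt{b_i}\,(G_ix-t_i)$. Take the largest $\lambda\in(0,1]$ such that $|w_i+\lambda e_i|\le\tau$ for all $i\notin S$, and replace $w$ by $w+\lambda e$.
4. *Switch* each $i\notin S$ for which $|w_i|=\tau$: add $i$ to $S$, and set $b_i=h_i'$ and $w_i=0$.

The run stops as soon as the sum $\Lambda$ of the step lengths $\lambda$ is at least $N$. Its output $\bar x$ is the average of the points $x$, weighted by these lengths.

For $b=c\mathbb 1$, (2.2) is the linear system of the additive form, with the auxiliary variable $ct_i-\phi'(t_i)$ of [25].

**LEMMA 2.1.** *A run with $K$ switches has at most $N+K$ steps. It can be performed with at most $2N+(2+d)K$ solves with the single matrix $H(h)$, together with $O(N+K)$ products with $G$ and $G^T$ and $O((N+K)(p+r+K^2))$ other operations.*

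*Proof.* Every step has $\lambda=1$ or produces a switch, which gives the first claim.

We solve (2.2) by the capacitance matrix method [8]. Write $H(b)=H+G_S^T\Delta G_S$, where $H=H(h)$, $G_S$ stacks the $G_i$ for $i\in S$, and $\Delta$ is diagonal. Put $\Gamma=G_SH^{-1}G_S^T$. Then $H(b)x=g$ is solved by

$$
x=H^{-1}(g-G_S^T\xi),\qquad (I+\Delta\Gamma)\xi=\Delta G_SH^{-1}g,
$$

which takes two solves with $H$. The small matrix is invertible, since $\det(I+\Delta\Gamma)=\det H(b)/\det H>0$. When an index joins $S$, the new entries of $\Gamma$ cost $d$ solves, and $(I+\Delta\Gamma)^{-1}$ is updated by bordering in $O(K^2)$ operations. $\square$

### 2.2. Convergence analysis

The usual ergodic estimate for the iteration without switches is quadratic in the distance to the solution [17]. Switching replaces the square by

$$
\Omega(\xi)=\min\{2|\xi|^2,\ \tau|\xi|\}.
$$

The same estimate then bounds the number of switches.

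**LEMMA 2.2.** *Let $E,W>0$. Suppose that for every $\tilde x$ with $J(\tilde x)\le\hat J+E$, all $\tilde s_i\in\partial\phi(G_i\tilde x)$, and every index set $S$, the vectors $u_i=G_i\hat x-t_i^0$ and $v_i=\tilde s_i-s_i^0$ satisfy*

$$
\sum_{i=1}^r\Big(\Omega\big(\sqrt{h_i}\,u_i\big)+\Omega\big(v_i/\sqrt{h_i}\big)\Big)
+\sum_{i\in S}\Big(h_i'|u_i|^2+\frac{|v_i|^2}{h_i'}\Big)\le W+\frac{\tau^2}{8}\#S. \tag{2.3}
$$

*Then the run has at most $8W/\tau^2$ switches. If $N\ge W/E$, then $J(\bar x)\le\hat J+E$.*

*Proof.* For such $\tilde x$ and $\tilde s$, define

$$
L(x)=f(x)+\sum_i\big(\phi(G_i\tilde x)+\langle\tilde s_i,G_ix-G_i\tilde x\rangle\big).
$$

This function is convex, $L\le J$, and $L(\tilde x)=J(\tilde x)$.

Consider one step. By (2.2), $\nabla f(x)=-\sum_iG_i^T(s_i+\sqrt{b_i}\,e_i)$, so

$$
f(x)\le f(\hat x)+\sum_i\langle s_i+\sqrt{b_i}\,e_i,\ G_i\hat x-G_ix\rangle.
$$

The subgradient inequalities give

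$$
\phi(G_i\tilde x)+\langle\tilde s_i,t_i-G_i\tilde x\rangle\le\phi(t_i)\le\phi(G_i\hat x)+\langle s_i,t_i-G_i\hat x\rangle.
$$

Put $\zeta_i(b_i)=\sqrt{b_i}\,u_i+v_i/\sqrt{b_i}$. Adding these inequalities, and using $G_ix-t_i=e_i/\sqrt{b_i}$ and (2.1), we obtain

$$
\begin{aligned}
L(x)-\hat J&\le\sum_i\Big(\Big\langle e_i,\sqrt{b_i}(G_i\hat x-t_i)+\frac{\tilde s_i-s_i}{\sqrt{b_i}}\Big\rangle-|e_i|^2\Big)\\
&=\sum_i\big(\langle e_i,\zeta_i(b_i)-w_i\rangle-|e_i|^2\big).
\end{aligned}
$$

Since $\lambda\le1$, the product of $\lambda$ and the $i$th summand is at most the increment of

$$
\langle w_i,\zeta_i(b_i)\rangle-\tfrac12|w_i|^2
$$

when $w_i$ becomes $w_i+\lambda e_i$.

For each $i$, these increments telescope, separately before and after its switch. Let $w_i^\dagger$ be the value of $w_i$ just before it is reset, or its final value if $i$ never switches. Then $|w_i^\dagger|\le\tau$, with equality for $i$ in the final set $S$.

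For $|w|\le\tau$ we have $\langle w,\xi\rangle-|w|^2/8\le\Omega(\xi)$. The increments before the switch therefore sum to

$$
\langle w_i^\dagger,\zeta_i(h_i)\rangle-\tfrac12|w_i^\dagger|^2\le\Omega\big(\sqrt{h_i}\,u_i\big)+\Omega\big(v_i/\sqrt{h_i}\big)-\tfrac14|w_i^\dagger|^2.
$$

Those after the switch sum to at most $\frac12|\zeta_i(h_i')|^2\le h_i'|u_i|^2+|v_i|^2/h_i'$. By (2.3) and the convexity of $L$,

$$
\Lambda\big(L(\bar x)-\hat J\big)+\frac{\tau^2}{8}\#S\le W. \tag{2.4}
$$

First choose $\tilde x=\hat x$, with subgradients such that $\nabla f(\hat x)+\sum_iG_i^T\tilde s_i=0$. Then $L\ge\hat J$ everywhere, and (2.4) bounds $\#S$.

Next suppose that $J(\bar x)>\hat J+E$. Choose $\tilde x=\hat x+\vartheta(\bar x-\hat x)$, with $0<\vartheta<1$, such that $J(\tilde x)=\hat J+E$. Then

$$
\hat J+E=L(\tilde x)\le(1-\vartheta)\hat J+\vartheta L(\bar x),
$$

so $L(\bar x)-\hat J>E$. By (2.4), $NE<W$. This proves the last claim. $\square$

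We first apply the lemma to the potentials of the multiplicative form:

$$
\phi(t)=\varphi(|t|),\qquad \varphi\text{ convex and strictly increasing},\quad\varphi(0)=0,\quad\varphi(\sqrt{\cdot}\,)\text{ concave}. \tag{2.5}
$$

After subtraction of the value at zero, this class contains $|t|^\alpha$ for $1\le\alpha\le2$, $\sqrt{\alpha+|t|^2}$, $\log\cosh(\alpha|t|)$, $|t|/\alpha-\log(1+|t|/\alpha)$, and the Huber function.

**THEOREM 2.3.** *Assume (2.5). Let $V>0$ satisfy $V\ge\hat J$, and let $0<\delta\le1$. One run achieves (1.4) with*

$$
O\big(r^{1/3}\delta^{-2/3}+r^{1/4}\delta^{-1}\big)
$$

*solves, all with the same matrix $H(c\mathbb 1)$. The remaining work per solve is $O(1)$ products with $G$ and $G^T$ and $O(p+r)$ operations. The constants depend only on $d$.*

*Proof.* Let $\mu>0$ and $\rho=\varphi^{-1}(\mu)$. We claim that for all $t$ and $s\in\partial\phi(t)$,

$$
|t|\le\rho\max\Big\{1,\frac{\phi(t)}\mu\Big\},\qquad |s|^2\le\frac{4\mu^2}{\rho^2}\max\Big\{1,\frac{\phi(t)}\mu\Big\}. \tag{2.6}
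$$

The first inequality follows from convexity. By (2.5), $\varphi(z)/z^2$ is nonincreasing, so the right derivative of $\varphi$ at $z>0$ is at most $2\varphi(z)/z$. With $z=\max\{|t|,\rho\}$ this gives $|s|^2\le4\varphi(z)^2/z^2\le4\varphi(z)\mu/\rho^2$, which is the second inequality.

Put

$$
K=\min\{r^{1/2},r^{1/3}\delta^{-2/3}\},\quad W_0=V\sqrt{r/K},\quad\rho_1=\varphi^{-1}(V/r),\quad\rho_2=\varphi^{-1}(V/K).
$$

Use zero anchors and

$$
h_i=c=\frac{V\sqrt K}{r^{3/2}\rho_1^2},\qquad h_i'=\frac{V}{K^{3/2}\rho_2^2},\qquad\tau^2=\frac{64W_0}{K}.
$$

We check (2.3) with $E=\delta V$. We have $\sum_i\phi(G_i\hat x)\le V$ and $\sum_i\phi(G_i\tilde x)\le2V$. For $\mu=V/r$, (2.6) gives

$$
\sum_i|u_i|\le2r\rho_1,\qquad\sum_i|v_i|^2\le\frac{12V^2}{r\rho_1^2}.
$$

The first sum in (2.3) is therefore at most

$$
\tau\sqrt c\sum_i|u_i|+\frac2c\sum_i|v_i|^2\le16W_0+24W_0.
$$

For $\mu=V/K$, (2.6) gives

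$$
\sum_{i\in S}|u_i|^2\le\rho_2^2(\#S+K^2),\qquad\sum_{i\in S}|v_i|^2\le\frac{4V^2}{K^2\rho_2^2}(\#S+2K).
$$

Since $1\le K\le\sqrt r$, the second sum in (2.3) is at most

$$
9V\sqrt K+\frac{5V}{\sqrt K}\#S\le9W_0+\frac{\tau^2}8\#S.
$$

Thus (2.3) holds with $W=49W_0$. By Lemma 2.2, there are at most $7K\le7\sqrt r$ switches, and $N=\lceil49\sqrt{r/K}/\delta\rceil$ suffices. Lemma 2.1 gives the costs. $\square$

**REMARK 1.** If $\hat J>0$, the error can be made relative to $\hat J$. Run the method with $\delta=1/4$. If $J(\bar x)\le V/2$, replace $V$ by $J(\bar x)$ and repeat. Otherwise $V\le4\hat J$. This takes at most $1+\log_2(V/\hat J)$ runs, between which only the scalar $c$ changes in $H(c\mathbb 1)$.

## 3. Occasional reweighting

### 3.1. Preliminary facts

In this section $\phi$ is $\mathcal C^1$. We assume that there are constants $M\ge1$ and $1<a\le2\le q<\infty$, with $a<q$, and a positive function $m(t,\rho)$, such that for all $t$, $\rho>0$, $\lambda\ge1$, and $u\ne0$,

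$$
\begin{aligned}
&\text{(a)}\quad\lambda^a\,m(t,\rho)\le m(t,\lambda\rho)\le\lambda^q\,m(t,\rho),\\
&\text{(b)}\quad M^{-1}m(t,|u|)\le\langle u,v\rangle\le|u||v|\le M\,m(t,|u|),
\end{aligned} \tag{3.1}
$$

where $v=\nabla\phi(t+u)-\nabla\phi(t)$. We set $m(t,0)=0$ and

$$
\gamma=\frac1a-\frac1q,\qquad\theta=\frac\gamma{1+\gamma}.
$$

These conditions hold for $\phi(t)=(\varepsilon^2+|t|^2)^{\alpha/2}-\varepsilon^\alpha$, where $\varepsilon\ge0$, $\alpha>1$, and $\alpha\ne2$. One can take $a=\min\{\alpha,2\}$, $q=\max\{\alpha,2\}$, and $M$ depending only on $\alpha$ (section 6.2). The exponents $\gamma$ and $\theta$ are then those of (1.3). The function $m$ plays the role of the shifted functions of [11] and of the local models in [1, 7].

By (a), $m(t,\cdot)$ has an increasing inverse $\ell(t,\cdot)$, and

$$
\lambda^{1/q}\ell(t,\mu)\le\ell(t,\lambda\mu)\le\lambda^{1/a}\ell(t,\mu)\qquad(\lambda\ge1). \tag{3.2}
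$$

Since $m(t,\rho)/\rho$ increases with $\rho$, (b) gives

$$
|\nabla\phi(t+u)-\nabla\phi(t)|\le M\,m(t,\rho)/\rho\qquad\text{if }|u|\le\rho. \tag{3.3}
$$

Constants in this section depend only on $a$, $q$, $M$, and $d$. The next lemma is proved in section 6.1.

**LEMMA 3.1.** *There is a constant $C_0$ such that:*

(i) *if $m(t,|u|)\le\mu$, then $C_0^{-1}\le\ell(t+u,\mu)/\ell(t,\mu)\le C_0$;*

(ii) *if $J(x),J(x')\le\hat J+E$, then $\sum_im(G_ix,|G_ix'-G_ix|)\le C_0E$;*

(iii) *$m(0,|t|)\le C_0\phi(t)$ for all $t$.*

### 3.2. Convergence analysis

**THEOREM 3.2.** *Assume (3.1). Let $V\ge J(x^0)$, $0<\delta\le1/2$, $n=\lceil\log_2(1/\delta)\rceil$, and $1\le F\le n$. A sequence of $n$ runs achieves (1.4) in either of the following ways:*

(i) *with at most $F$ profiles and $O\big(F(r\delta^{-1/F})^\theta\big)$ solves;*

(ii) *with at most $F$ matrices and $O\big(n(r\delta^{-1/F})^\theta\big)$ solves.*

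*In both cases the first profile is $\mathbb 1$. For $F=n$, the method uses $n$ matrices and $O(r^\theta n)$ solves, and the remaining work per solve is $O(1)$ products with $G$ and $G^T$ and $O(p+r)$ operations.*

The proof rests on a bound for the cost of halving the error with a profile that was computed earlier, at points $t_i^\circ$ and error level $E^\circ$.

**LEMMA 3.3.** *Let $0<E\le E^\circ$ and $R\ge rE^\circ/E$. Suppose that*

$$
J(x^0)\le\hat J+E,\qquad\sum_im(t_i^\circ,|G_ix^0-t_i^\circ|)\le2C_0E^\circ. \tag{3.4}
$$

*Put $K=R^\theta$, $\ell_i=\ell(t_i^\circ,E^\circ/r)$, and $\sqrt c=K^{1/a}R^{1/q-1/2}r^{1-1/a-1/q}$. Take*

$$
t_i^0=G_ix^0,\qquad s_i^0=\nabla\phi(t_i^0),\qquad h_i=\frac{cE^\circ}{r\ell_i^2},\qquad h_i'=\frac{E}{\ell(t_i^0,E)^2}.
$$

*For suitable constants $C_1,C_2$, the run with $\tau^2=C_1E$ and $N=\lceil C_2K\rceil$ has $O(K)$ switches, and $J(\bar x)\le\hat J+E/2$.*

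*Proof of Lemma 3.3.* We check (2.3), with $E/2$ in place of $E$. Let $J(\tilde x)\le\hat J+E/2$ and $\tilde u_i=G_i\tilde x-t_i^0$. Define

$$
\omega_i=\frac1r+\frac{m(t_i^\circ,|t_i^0-t_i^\circ|)}{E^\circ}+\frac{m(t_i^0,|u_i|)+m(t_i^0,|\tilde u_i|)}{E}.
$$

By (3.4) and Lemma 3.1(ii), $\sum_i\omega_i\le C_3$, where $C_3=1+4C_0$. By (3.3), for every $\mu\ge E\omega_i$,

$$
|u_i|\le\ell(t_i^0,\mu),\qquad|v_i|\le\frac{M\mu}{\ell(t_i^0,\mu)}. \tag{3.5}
$$

Taking $\mu=C_3E$ and using (3.2), we find $h_i'|u_i|^2+|v_i|^2/h_i'\le C_1E/8$ for some constant $C_1$. With this $C_1$, the second sum in (2.3) is at most $\tau^2\#S/8$.

For the first sum, put $\eta=E/E^\circ\in[r/R,1]$ and write

$$
\frac{\ell(t_i^0,E\omega_i)}{\ell_i}
=\frac{\ell(t_i^0,E\omega_i)}{\ell(t_i^0,E^\circ\omega_i)}\cdot
\frac{\ell(t_i^0,E^\circ\omega_i)}{\ell(t_i^\circ,E^\circ\omega_i)}\cdot
\frac{\ell(t_i^\circ,E^\circ\omega_i)}{\ell(t_i^\circ,E^\circ/r)}.
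$$

Apply (3.2) to the outer factors and Lemma 3.1(i) to the middle one. This gives

$$
C_0^{-1}\eta^{1/a}(r\omega_i)^{1/q}\le\frac{\ell(t_i^0,E\omega_i)}{\ell_i}\le C_0\,\eta^{1/q}(r\omega_i)^{1/a}.
$$

Since $h_i=cE/(\eta r\ell_i^2)$, (3.5) with $\mu=E\omega_i$ yields

$$
\frac{\sqrt{h_i}\,|u_i|}{\sqrt E}\le C\sqrt c\;\eta^{\frac1q-\frac12}r^{\frac1a-\frac12}\omega_i^{\frac1a},
\qquad
\frac{|v_i|}{\sqrt{h_iE}}\le\frac C{\sqrt c}\,\eta^{\frac12-\frac1a}r^{\frac12-\frac1q}\omega_i^{1-\frac1q}.
$$

Both exponents of $\eta$ are nonpositive, so we may replace $\eta$ by $r/R$. Using the value of $c$ and $R^\gamma=K^{1+\gamma}$, we get

$$
\frac{\sqrt{h_i}\,|u_i|}{\sqrt E}\le C(K\omega_i)^{1/a},\qquad\frac{|v_i|}{\sqrt{h_iE}}\le C(K\omega_i)^{1-1/q}.
$$

Because $\tau^2=C_1E$, we have $\Omega(\xi)\le CE(|\xi|/\sqrt E)^k$ for every $k\in[1,2]$. Apply this with $k=a$ and with $k=q/(q-1)$. The first sum in (2.3) is then at most $CEK\sum_i\omega_i$. Hence (2.3) holds with $W=O(EK)$, and Lemma 2.2 concludes. $\square$

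*Proof of Theorem 3.2.* Since $\hat J\ge0$, the initial error is at most $V$. Apply Lemma 3.3 successively with $E=V,V/2,\dots,2^{1-n}V$, starting each run from the previous output. The final error is at most $2^{-n}V\le\delta V$.

Group the runs into at most $F$ phases of at most $k=\lceil n/F\rceil$ consecutive runs. Since $k-1\le(n-1)/F$, we have $2^{k-1}\le\delta^{-1/F}$. In each phase, let $E^\circ$ be its first value of $E$.

In the first phase take $t_i^\circ=0$. Every starting point has cost at most $2V$, so (3.4) follows from Lemma 3.1(iii). In a later phase take $t_i^\circ=G_ix^\circ$, where $x^\circ$ is the first point of that phase. Then (3.4) follows from Lemma 3.1(ii).

Within a phase, $h$ is a multiple of the fixed profile $(\ell_i^{-2})_i$, which is constant in the first phase. For (i), use $R=2^jr$ in run $j=0,\dots,k-1$ of the phase, and sum the geometric series of costs given by Lemma 2.1. For (ii), use $R=2^{k-1}r$ throughout, so that $c$ is also fixed during the phase.

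If $F=n$, then $R=r$ and $K^2=r^{2\theta}\le r$. Lemma 2.1 gives the last claim. $\square$

## 4. Theoretical comparisons

### 4.1. The lower bound on the number of solves

Let $d=1$, $p=r$, $G=I$, and $\phi(t)=|t|^\alpha$. An *$F$-profile method* is a deterministic procedure that receives $y$ and $A^Ty$, makes requests, and outputs a point.

Each request names a vector $g$ and a profile $b\in(0,\infty)^r$. At the method's choice, the answer is either $H(cb)^{-1}g$, for a scalar $c>0$ that it selects, or $A^TAg$. At most $F$ distinct profiles may be named. All choices may depend on earlier answers, old profiles may be reused, and all other computation is free.

**THEOREM 4.1.** *Let $1\le\alpha<2$, $F\ge1$, and $0<\delta\le16^{-F-1}$. Put*

$$
\Psi=(r\delta^{-1/F})^{\frac{2-\alpha}{2+\alpha}}\quad\text{if }\alpha>1,\qquad\Psi=r^{1/3}\delta^{-2/(3F)}\quad\text{if }\alpha=1.
$$

*There is $c_*>0$, depending only on $\alpha$ and $F$, with the following property. If $T+F+2\le c_*\min\{r,\Psi\}$, then for every $F$-profile method making at most $T$ requests there are $A$ and $y$ for which its output satisfies $J(x)-\hat J>\delta J(0)$.*

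The proof builds $A$ while answering the requests, in the manner of [23]. Chain constructions for proximal and second-order oracles appear in [26, 5]. Our chain has one stage for each profile, and the coordinates of that stage are assigned only after the profile is known. To keep sums of vectors uniformly small we freeze their large coordinates, as in discrepancy theory [22].

*Proof.* **Parameters.** Put

$$
n=T+F+2,\qquad n_0=\Big\lfloor\frac r{4F^2}\Big\rfloor,\qquad\kappa=4(16\delta)^{1/F}\le\frac14,\qquad\sigma^2=2^{F+6}n,
$$

$$
L_j=\Big(\frac{\kappa^{j-1}}{8n}\Big)^{1/\alpha},\qquad\chi=32\,r^{1-1/\alpha}\sqrt{n/n_0}\,(64n\kappa)^{1/\alpha}.
$$

For small $c_*$,

$$
10n\le n_0,\qquad\chi\le\tfrac14,\qquad(\alpha-1)\chi^2\le\kappa. \tag{4.1}
$$

Indeed, the first inequality follows from $n\le c_*r$. Moreover,

$$
\chi^2\le C_F\,\kappa\,n^{(2+\alpha)/\alpha}(\kappa/r)^{(2-\alpha)/\alpha}.
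$$

For small $c_*$, the condition $n\le c_*\Psi$ makes this at most $\kappa/4$ when $\alpha>1$, and at most $1/16$ when $\alpha=1$.

Fix disjoint blocks $B_1,\dots,B_F\subset\{2,\dots,r\}$, each with $Fn_0+8n$ elements.

We use the following fact. A subspace of dimension $k\ge1$ contains a vector of sup-norm one with at least $k$ entries equal to $\pm1$. Any vertex of its intersection with the unit cube is such a vector.

**The matrix.** We construct at most $n$ pairs of vectors $(P_k,Q_k)$. The first has $Q_1=0$ and $P_1$ equal to the first coordinate vector. The rows of $A$ are $8P_1^T$ and $\sigma\nu_k^T$, where

$$
\nu_k=(P_k+Q_k)-(P_{k-1}-Q_{k-1}),\qquad k\ge2,
$$

completed by zero rows to a total of $n$. Take $y=(8,0,\dots,0)^T$. Then $A^Ty=64P_1$ and $J(0)=64$.

The *record* of a request is its answer if it is a solve, and its vector $g$ if it is a product. We treat the output $x$ as a last product request, with $g=x$. It names a profile already used, or any profile if none has been used.

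**Opening a stage.** Stage $j$ opens when the $j$th distinct profile $b^j$ is first named, before that request is answered. For $l=1,\dots,j$ in turn, remove from what remains of $B_j$ the $n_0$ indices with the smallest weights $b^l_i$, and call this set $O_{j,l}$. Choose a set $I_j$ of $8n$ remaining indices.

Choose $z_j$ supported on $I_j$ and orthogonal to all earlier records, with $\|z_j\|_\infty=1$, such that $I_j'=\{i:|z_{j,i}|=1\}$ has at least $7n$ elements. Define, entrywise,

$$
z_j^\sharp=L_j\operatorname{sign}(z_j)\,|z_j|^{1/(\alpha-1)}.
$$

For $\alpha=1$ this means $L_jz_j$ on $I_j'$ and zero elsewhere. Append the *base pair* $(Z_j,0)$, where $Z_j=z_j/\langle z_j,z_j^\sharp\rangle$. Hölder's inequality is an equality for $z_j$ and $z_j^\sharp$, so

$$
\sum_{i\in I_j}|x_i|^\alpha\ge|\langle Z_j,x\rangle|^\alpha\|z_j^\sharp\|_\alpha^\alpha\quad\text{for all }x,\qquad\|z_j^\sharp\|_\alpha^\alpha\le\kappa^{j-1}. \tag{4.2}
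$$

**Answering a request.** Consider a request in stage $j$, with vector $g$ and profile $b^l$, and put $D=\operatorname{diag}(b^l)$. Let $\mathcal Z$ be the span of $g$, $D^{-1}g$, the earlier records, and the vectors $P_k,Q_k,D^{-1}P_k,D^{-1}Q_k$ of all existing pairs. Then $\dim\mathcal Z\le5n$.

We append a pair $(P,Q)$, where $P=u/(\chi L_j)$ for a unit vector $u$. Write $\bar u_j$ and $\bar Q_j$ for the sums of the vectors $u$ and $Q$ chosen so far in stage $j$.

- Choose $u\perp\mathcal Z$, supported on $I_j'$ and vanishing wherever $|\bar u_j|\ge1$. The earlier vectors $u$ are orthonormal, so at most $n$ coordinates are excluded. Hence $u$ exists.
- Choose a unit vector $v\perp\mathcal Z$, supported on $O_{j,l}$ and vanishing wherever $\chi L_j|\bar Q_j|\ge2\sqrt{n/n_0}$, with $\|v\|_\infty\le2/\sqrt{n_0}$. Let $Q$ be the positive multiple of $v$ such that
$$
Q^TD^{-1}Q=P^TD^{-1}P. \tag{4.3}
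$$

The weights $b^l_i$ on $O_{j,l}$ do not exceed those on $I_j$, so (4.3) implies $\|Q\|\le\|P\|=1/(\chi L_j)$. By induction the earlier vectors $Q$ of the stage satisfy this bound and are orthogonal. Thus $\|\chi L_j\bar Q_j\|^2\le n$, and at most $n_0/4$ coordinates are excluded for $v$. The linear conditions on $v$ leave a subspace of dimension at least $n_0/4$, so $v$ exists by the fact above.

At all times, the construction ensures that

$$
\|\bar u_j\|^2\le n,\qquad\|\bar u_j\|_\infty\le2,\qquad\|\bar Q_j\|_\infty\le\frac{4\sqrt{n/n_0}}{\chi L_j}. \tag{4.4}
$$

Answer the request using the rows defined so far. Its record is orthogonal to $P-Q$. For a product, this holds because $g\in\mathcal Z$. For a solve, the linear system shows that the record lies in $\mathcal Z+\operatorname{span}\{D^{-1}(P+Q)\}$, and (4.3) applies.

All later pairs are chosen orthogonal to this record. Hence every later row annihilates it, and the answer remains exact for the final matrix $A$.

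**A point of low cost.** Let $F'\le F$ be the number of stages. Put

$$
x_j^*=z_j^\sharp+\chi L_j\bar u_j,\qquad x^*=P_1+\sum_{j\le F'}x_j^*.
$$

The vectors $u$ of stage $j$ are orthonormal, orthogonal to $z_j$, and supported on $I_j'$, where $z_j^\sharp=L_jz_j$. Consequently $\langle P_k,x^*\rangle=1$ and $\langle Q_k,x^*\rangle=0$ for every $k$, so $Ax^*=y$.

For $|\epsilon|\le1/2$ we have $(1+\epsilon)^\alpha\le1+\alpha\epsilon+2(\alpha-1)\epsilon^2$. Apply this on $I_j'$, with $\epsilon=\chi z_{j,i}\bar u_{j,i}$. The linear terms cancel because $\bar u_j\perp z_j$. By (4.1), (4.2), and (4.4),

$$
\|x_j^*\|_\alpha^\alpha\le\|z_j^\sharp\|_\alpha^\alpha+\kappa^j,\qquad\sum_{l>j}\|x_l^*\|_\alpha^\alpha\le\kappa^j\frac{1+\kappa}{1-\kappa}\le2\kappa^j. \tag{4.5}
$$

The second bound also holds for $j=0$, so $J(x^*)\le3$.

**The error of the output.** Put $\xi_j=\langle Z_j,x\rangle$ for $j\le F'$, and $\xi_{F'+1}=0$.

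If $\xi_1<1/2$, then $|x_1-1|$ or $|\xi_1-x_1|$ exceeds $1/4$. The first two rows then give $J(x)\ge4$, so $J(x)-\hat J\ge1>64\delta$.

Otherwise, let $j$ be the first index with $|\xi_{j+1}|<|\xi_j|/2$. Then $|\xi_j|\ge2^{-j}$. Let $\mathcal K$ index the pairs that follow the base pair of stage $j$, up to and including the next base pair if there is one. Telescoping gives

$$
\sum_{k\in\mathcal K}\langle\nu_k,x\rangle=\xi_{j+1}-\xi_j+2\langle\bar Q_j,x\rangle.
$$

For $j=F'$, this uses the orthogonality of the last pair to $x$. Since $|\xi_{j+1}-\xi_j|\ge|\xi_j|/2$, one of two cases occurs.

- If $|\langle\bar Q_j,x\rangle|\ge|\xi_j|/8$, then Hölder's inequality, (4.4), and the value of $\chi$ give
$$
\sum_{l\le j}\sum_{i\in O_{j,l}}|x_i|^\alpha\ge\Big(\frac{|\xi_j|\,\chi L_j}{32\,r^{1-1/\alpha}\sqrt{n/n_0}}\Big)^\alpha=8\kappa^j|\xi_j|^\alpha.
$$
- If $|\sum_{k\in\mathcal K}\langle\nu_k,x\rangle|\ge|\xi_j|/4$, then the rows in $\mathcal K$ contribute to $J(x)$ at least
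$$
\frac{\sigma^2\xi_j^2}{16n}=2^{F+2}\xi_j^2\ge4|\xi_j|^\alpha\ge8\kappa^j|\xi_j|^\alpha.
$$

Let $x'$ equal $\xi_jx^*$ on $B_j\cup\dots\cup B_F$, and $x$ elsewhere. The residuals of all rows up to that of the $j$th base pair are unchanged, and the later ones vanish. In both cases, (4.2) and (4.5) give

$$
J(x)-\hat J\ge J(x)-J(x')\ge(8-1-2)\kappa^j|\xi_j|^\alpha\ge5(\kappa/4)^F=80\delta>\delta J(0).\qquad\square
$$

**COROLLARY 4.2.** *Let $T^*$ be the least number of requests with which some $F$-profile method achieves $J(x)-\hat J\le\delta J(0)$ for all $A$ and $y$. If $1<\alpha<2$ and $0<\delta\le16^{-F-1}$, then*

$$
T^*+1=\Theta\Big(\min\Big\{r,\ \big(r\delta^{-1/F}\big)^{\frac{2-\alpha}{2+\alpha}}\Big\}\Big),
$$

*with constants depending only on $\alpha$ and $F$. If $\alpha=1$, $F=1$, and $r^{-1/4}\le\delta\le1/256$, then $T^*+1=\Theta(r^{1/3}\delta^{-2/3})$.*

*Proof.* The lower bounds follow from Theorem 4.1. The upper bounds follow from Theorems 3.2(i) and 2.3 with $x^0=0$ and $V=\|y\|^2$, and from the fact that $r$ requests determine $A^TA$. $\square$

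**REMARK 2.** The case $F=1$ includes the additive form with any sequence of parameters $c$, its accelerated versions, and quasi-Newton methods. It also includes the multiplicative form when its systems are solved by conjugate gradients preconditioned with $H(c\mathbb 1)$, the inner iterations being counted.

### 4.2. Computational cost

Consider a square image with $p$ pixels and first-order differences, so that $r=O(p)$.

**COROLLARY 4.3.** *In the arithmetic model of section 1, the following hold.*

(i) *Suppose that $\phi$ satisfies (2.5), and that $A^TA$ and $G^TG$ are diagonalized by one transform of cost $O(p\log p)$. Given their eigenvalues and $A^Ty$, (1.4) is achieved in*
$$
O\big((p^{4/3}\delta^{-2/3}+p^{5/4}\delta^{-1})\log p\big)
$$
*operations.*

(ii) *Suppose that $\phi(t)=|t|^\alpha$, with $\alpha>1$ fixed and $\alpha\neq2$, and that the blur, possibly space-variant, has support of bounded size. Let $\omega\in(2,3]$ be such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. For $\delta\le1/2$, (1.4) is achieved in*
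$$
O\big((p^{\omega/2}+p^{1+\theta}\log p)\log(1/\delta)\big)
$$
*operations. With $\omega=2.38$, this is $O(p^{4/3}\log(1/\delta))$.*

*Proof.* In (i), a solve with $H(c\mathbb 1)$ costs $O(p\log p)$, and Theorem 2.3 applies.

In (ii), every $H(b)$ is positive definite and couples only pixels at bounded distance. Nested dissection factors such a matrix in $O(p^{\omega/2})$ operations, after which a solve costs $O(p\log p)$ [21, 4]. Apply Theorem 3.2 with $F=n$, and note that $\theta<1/3$. $\square$

Part (i) covers periodic convolutions, and symmetric point spread functions with reflective boundary conditions [24], whatever their support. Neither part depends on the conditioning of $A$.

In the setting of (ii), factoring a new matrix at each of $r^\theta$ steps costs $p^{\omega/2+\theta}$, while $r^\gamma$ solves with a few factorizations cost at least $p^{1+\gamma}$. As $\alpha\to1$, with $\omega=2.38$, these exponents tend to about $1.52$ and to $3/2$. Ours remains below $4/3$.

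## 5. Concluding remarks

For power potentials with $1<\alpha<2$, we determined what a fixed number of reweightings is worth to a deterministic black-box method. Below the trivial bound $r$, it leaves the factor $r^\theta$ unchanged and replaces $\delta^{-\theta}$ by $\delta^{-\theta/F}$. With one matrix per bit of accuracy, the number of solves has the exponent previously reached by reweighting at every step. These results give worst-case support to the preference of Nikolova and Ng for fixed matrices, provided that a few individual weights are allowed to switch.

The lower bound concerns general matrices $A$. It does not cover randomized methods or methods that exploit a known blur, and its constant deteriorates as $F$ grows. The constants in the upper bounds have not been optimized, and we have not studied rounding errors or practical running times.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

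Let $|u|\le\rho$, and choose $w$ with $|w|=\rho$. By (3.1)(b), and by (3.3) applied twice at $t$ with radius $2\rho$,

$$
m(t+u,\rho)\le M\rho\,|\nabla\phi(t+u+w)-\nabla\phi(t+u)|\le M^2m(t,2\rho)\le2^qM^2m(t,\rho). \tag{6.1}
$$

The same bound holds with $t$ and $t+u$ exchanged.

For (i), take $\rho=\ell(t,\mu)\ge|u|$. By (6.1), $m(t+u,\rho)$ is within a constant factor of $\mu$, and (3.2) gives the claim.

For (ii), (3.1) and (6.1) give

$$
\begin{aligned}
\phi(t)+\phi(t+u)-2\phi(t+u/2)&=\int_0^{1/2}\langle\nabla\phi(t+\lambda u+u/2)-\nabla\phi(t+\lambda u),u\rangle\,d\lambda\\
&\ge C^{-1}m(t,|u|).
\end{aligned}
$$

Sum over $i$ with $t=G_ix$ and $u=G_i(x'-x)$. Since $f$ is convex, the sum of the left-hand sides is at most $J(x)+J(x')-2J((x+x')/2)\le2E$.

For (iii), note that $\nabla\phi(0)=0$. By convexity and (3.1),

$$
\phi(t)\ge\langle\nabla\phi(t/2),t/2\rangle\ge M^{-1}2^{-q}m(0,|t|).\qquad\square
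$$

### 6.2. Conditions (3.1) for power potentials

We recall the standard verification; cf. [11]. For $\phi(t)=(\varepsilon^2+|t|^2)^{\alpha/2}-\varepsilon^\alpha$, take

$$
m(t,\rho)=(\varepsilon+|t|+\rho)^{\alpha-2}\rho^2.
$$

Condition (a) is immediate. For $t\ne0$, the eigenvalues of $D^2\phi(t)$ are comparable to $(\varepsilon+|t|)^{\alpha-2}$, with constants depending only on $\alpha$. Also $v=\int_0^1D^2\phi(t+\lambda u)u\,d\lambda$. To prove (b), it therefore suffices to compare $\int_0^1(\varepsilon+|t+\lambda u|)^{\alpha-2}d\lambda$ with $Y^{\alpha-2}$, where $Y=\varepsilon+|t|+|u|$.

Let $\lambda_0$ minimize $|t+\lambda u|$ on $[0,1]$. Then $|t+\lambda u|\ge|\lambda-\lambda_0||u|$ and $|t+\lambda u|\ge|t|-|u|$, so

$$
\tfrac13|\lambda-\lambda_0|\,Y\le\varepsilon+|t+\lambda u|\le Y.
$$

Since $\alpha>1$, the integral of $|\lambda-\lambda_0|^{\alpha-2}$ lies between two positive constants. The comparison follows.
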